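# Nearly Tight Lower Bounds for Testing Negative Dependence of Distributions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 Background

Summarization, recommendation and experimental design all call for distributions over subsets of $n$ items in which the items repel one another. The best known models of this kind are determinantal point processes (DPPs). Machine learning also uses several more flexible classes: strongly Rayleigh distributions [AOR16, LJS16], strongly log-concave distributions [RSJ19] and log-submodular distributions [DK14]. Each class comes with its own algorithmic guarantees, so it is natural to ask how much data is needed to check that a distribution belongs to it.

Gatmiry, Aliakbarpour and Jegelka [GAJ20] began the study of this question. Write $N=2^n$ for the size of the domain. They showed that $\widetilde O(\sqrt N/\epsilon^2)$ samples suffice to tell a DPP from a distribution that is $\epsilon$-far from every DPP. They also proved a lower bound of $\Omega(\sqrt N/\epsilon^2)$, which extends to the strongly Rayleigh and log-submodular classes. These larger classes can be tested with $O(N/\epsilon^2)$ samples by learning the entire distribution, which leaves a quadratic gap.

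We close this gap for log-submodular distributions, showing that learning the entire distribution is optimal up to factors polylogarithmic in $N$. We prove the same for strongly log-concave distributions when $\epsilon$ is polynomially small in $n$. For strongly Rayleigh and negatively associated distributions, we show that learning is optimal up to a factor of $N^{o(1)}$ whenever $\epsilon=n^{-\omega(1)}$.

### 1.2 Notation

Our distributions are over the subsets of $[n]=\{1,\dots,n\}$. Throughout, $N=2^n$, $n$ is at least a sufficiently large constant, and implied constants are universal. We write $S+i$ for $S\cup\{i\}$ and $z^S$ for $\prod_{i\in S}z_i$. The $j$th elementary symmetric polynomial is $e_j(z)=\sum_{|S|=j}z^S$, and $z^2$ is the vector with entries $z_i^2$. The *generating polynomial* of a function $p$ on subsets is $g_p(z)=\sum_S p(S)z^S$.

A distribution is *$\epsilon$-far* from a class $\mathcal P$ if its total variation distance $d_{TV}$ from every member is at least $\epsilon$. An *$\epsilon$-tester* for $\mathcal P$ receives independent samples from $p$. It must accept with probability at least $2/3$ if $p\in\mathcal P$, and reject with probability at least $2/3$ if $p$ is $\epsilon$-far from $\mathcal P$.

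### 1.3 Our Results

We first recall the four classes.

**Definition 1.** A polynomial is *stable* if it is nonzero whenever all its variables have positive imaginary part. A distribution $p$ is

- *log-submodular* if $p(S)p(T)\ge p(S\cup T)p(S\cap T)$ for all $S,T$;
- *negatively associated* if $\mathrm{Cov}_p(\phi,\psi)\le0$ for all increasing functions $\phi,\psi$ that depend on disjoint sets of items;
- *strongly Rayleigh* if $g_p$ is stable;
- *strongly log-concave* if $g_p$ and each of its iterated partial derivatives is either identically zero or log-concave on the open positive orthant.

Strongly Rayleigh distributions are both log-submodular and negatively associated [BBL09].

**Theorem 2.** *There is a constant $\epsilon_0>0$ such that for all $0<\epsilon\le\epsilon_0$, every $\epsilon$-tester for log-submodularity needs*
$$\Omega\left(\frac{N}{\sqrt n}\left(\frac1{n\epsilon}+\frac1{n^3\epsilon^2}\right)\right)$$
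*samples. The sample complexity is therefore $N/\epsilon^2$ up to factors polylogarithmic in $N$.*

Our second result applies to a whole range of classes. These include the strongly Rayleigh distributions, the negatively associated distributions, and intermediate classes such as the Rayleigh and the conditionally negatively associated distributions (see [BBL09]).

**Theorem 3.** *Let $\mathcal P$ contain every strongly Rayleigh distribution, and suppose that each member of $\mathcal P$ is log-submodular or negatively associated. Let $m$ be an integer with $1\le m\le n/(10\log_2 n)$, and let $0<\epsilon\le n^{-4m-2}$. Then every $\epsilon$-tester for $\mathcal P$ needs*
$$\Omega\left(N^{1-2/m}\,n^{-8m-3}\,\epsilon^{-2}\right)$$
*samples.*

Fix $\gamma\in(0,1)$ and take $m=\lceil3/\gamma\rceil$. For large $n$, this gives a lower bound of $N^{1-\gamma}/\epsilon^2$ for all $\epsilon\le n^{-18/\gamma}$. So, unlike DPPs, none of these classes can be tested with $N^{1-\gamma}\,\mathrm{poly}(1/\epsilon)$ samples for any fixed $\gamma>0$. If $\epsilon=n^{-\omega(1)}$, then the largest admissible $m\le\sqrt n$ shows that the sample complexity is $N^{1-o(1)}/\epsilon^2$.

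Strongly log-concave distributions need not be log-submodular or negatively associated, so we treat them separately.

**Theorem 4.** *There is a constant $c>0$ such that for all $0<\epsilon\le cn^{-4}$, every $\epsilon$-tester for strong log-concavity needs $\Omega(Nn^{-15/2}\epsilon^{-2})$ samples.*

Only Theorem 2 covers constant $\epsilon$. We do not determine the complexity of the other classes in that regime.

### 1.4 Prior and Related Works

The closest work is [GAJ20], whose $\Omega(\sqrt N/\epsilon^2)$ lower bound holds for every class of log-submodular distributions that contains the uniform distribution. We know of no better earlier lower bound for any class considered here. Testing submodularity of a function from value queries [SV14, PY26] is a different problem, both in the access model and in the distance.

Priors with matching moments are a standard tool for lower bounds. Juditsky and Nemirovski [JN02] used them for inequality constraints in Gaussian noise, and Wu and Yang [WY19] used them for support size. Aliakbarpour et al. [AGPRY19] used them to prove a nearly linear lower bound for testing whether all probabilities exceed a threshold. At constant $\epsilon$, Section 3 is essentially an embedding of that problem. Cheng, Kane and Zheng [CKZ23] obtained the $\epsilon^{-2}$ dependence for monotonicity and log-concavity by applying small moment-matched perturbations, one of them one-sided, to a base distribution with many tight inequalities. Section 2 is a Poissonized version of their method, using a standard comparison of Poisson mixtures (see [WY20]).

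The proof of Theorem 3 also draws on the theory of stable polynomials. The connection between stability and nonnegativity of Rayleigh differences is due to Brändén [Brä07]. A sum-of-squares formula for the difference that we need appears in Gao and Wagner [GW14]. Amini and Brändén [AB18] used strengthened Newton inequalities to perturb elementary symmetric polynomials while preserving stability.

### 1.5 Our Techniques

Each of our instances has $N/\mathrm{poly}(n)$ independent parameters, and each parameter controls the mass of one or two sets. We draw the parameters from one of two laws with the same first $m$ moments. The first law stays in an interval that is safe for the class, while the second sometimes leaves it. For log-submodularity and strong log-concavity, we arrange that each relevant constraint involves a single parameter, so the safe interval can be computed exactly.

The strongly Rayleigh property is harder to work with, because stability is a global constraint on all the coefficients. We show that
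$$e_{k+1}(z,a,b)+(a-b)f(z)$$
is stable whenever $f^2\le e_k^2-e_{k-1}e_{k+1}$ at every real point. This condition holds with high probability if the exponentially many coefficients of $f$ are independent, centered and of magnitude at most $n^{-2}$.

We then substitute for $a$ and $b$ so that $f$ appears only in the bias of a single item, multiplied by a factor $\lambda$ of our choosing. Stability holds for every $\lambda>0$, while a large coefficient of $f$ creates a positive correlation proportional to $\lambda$. The information in a sample scales as $\lambda^2$, which yields the factor $\epsilon^{-2}$.

Section 2 proves the generic indistinguishability bound. Section 3 applies it to log-submodularity, the simplest case. Sections 4 and 5 prove Theorems 3 and 4.

## 2 Generic Lower Bound Construction

### 2.1 Construction of $D_{yes}$ and $D_{no}$

We need two pairs of laws for the parameters. In the first, the safe interval is left often but only slightly. In the second, it is left rarely but by a large amount.

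**Lemma 5.** *There are constants $c_0,C_0>0$ such that each of the following is satisfied by some pair of finitely supported laws $F_{yes},F_{no}$ with the same first $m$ moments.*

1. *For $m\ge2$: $F_{yes}$ is supported on $[0,m^2]$ and $F_{no}$ on $[-1,m^2]$. For $V\sim F_{no}$, we have $\Pr(V=-1)\ge c_0$ and $\mathbb E|V|\le C_0$.*
2. *For $m\ge1$ and $x>1$: both laws are symmetric, $F_{yes}$ is supported on $[-1,1]$ and $F_{no}$ on $[-x,x]$. Each of $x$ and $-x$ has probability at least $\frac12(2ex)^{-m}$ under $F_{no}$.*

*Proof.* Let $Y$ be a finite set of at least $m+1$ reals, and let $x\notin Y$. Put $\ell_y=\prod_{y'\in Y\setminus\{y\}}\frac{x-y'}{y-y'}$, with positive and negative parts $\ell_y^+,\ell_y^-$. By Lagrange interpolation, every polynomial $\phi$ of degree at most $m$ satisfies
$$\sum_y\ell_y^+\phi(y)=\phi(x)+\sum_y\ell_y^-\phi(y).$$
Taking $\phi=1$ gives $\Lambda:=\sum_y\ell_y^+=1+\sum_y\ell_y^-\ge1$. Hence
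$$F_{yes}=\frac1\Lambda\sum_y\ell_y^+\delta_y,\qquad F_{no}=\frac1\Lambda\Big(\delta_x+\sum_y\ell_y^-\delta_y\Big)$$
are probability laws with the same first $m$ moments.

For the first part, take $x=-1$ and $Y=\{0,1,4,\dots,m^2\}\cup\{2\}$. We have $\prod_{i=0}^m(1+i^2)\le e^{\pi^2/6}(m!)^2\le6(m!)^2$. The product of $|j^2-i^2|$ over $0\le i\le m$ with $i\ne j$ equals $(m!)^2$ for $j=0$ and $(m-j)!(m+j)!/2$ for $j\ge1$. It is therefore at least $(m!)^2/2$, and so
$$|\ell_{j^2}|\le\frac{36}{(1+j^2)\,|j^2-2|}.$$
Since $\sum_y\ell_y=1$, we also have $|\ell_2|\le1+\sum_j|\ell_{j^2}|$. Thus $\sum_y(1+y)|\ell_y|=O(1)$, which bounds both $\Lambda$ and $\mathbb E|V|$.

For the second part, take $Y=\{0,1/m,\dots,1\}$. Then
$$\Lambda\le\sum_{j=0}^m\frac{(mx)^m}{j!(m-j)!}=\frac{(2mx)^m}{m!}\le(2ex)^m.$$
Multiplying each variable by an independent uniform sign makes the laws symmetric and keeps their moments equal. ∎

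**Definition 6.** Suppose we are given:

- laws $F_{yes},F_{no}$ with the same first $m$ moments, finitely supported in an interval $J$ of length $|J|$;
- real functions $u_0,h_1,\dots,h_M$ on a finite domain, where the $h_i$ have disjoint supports;
- a number $W>0$ such that, for every $V\in J^M$, the function $u_V=u_0+\sum_iV_ih_i$ is nonnegative and has total weight at least $W$.

To draw a distribution from the ensemble $D_{yes}$, draw $V_1,\dots,V_M$ independently from $F_{yes}$ and normalize $u_V$. Let $D_{yes}^s$ be the law of $s$ independent samples from one distribution drawn in this way. Define $D_{no}$ and $D_{no}^s$ likewise from $F_{no}$.

**Proposition 7.** *Suppose there is a $v_0\in J$ such that, for every $i$, the function $u_0+v_0h_i$ is positive on the support of $h_i$ and*
$$\sum_{S:\,h_i(S)\ne0}\frac{h_i(S)^2}{u_0(S)+v_0h_i(S)}\le I.$$
*There is a universal constant $c_1>0$ such that $d_{TV}(D_{yes}^s,D_{no}^s)\le1/20$ whenever*
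$$s\le c_1\,\frac{W\,m\,M^{-2/m}}{I\,|J|^2}.\tag{1}$$

**Corollary 8.** *Suppose also that a draw from $D_{yes}$ lies in $\mathcal P$ with probability at least $0.95$, and that a draw from $D_{no}$ is $\epsilon$-far from $\mathcal P$ with probability at least $0.95$. Then no $\epsilon$-tester for $\mathcal P$ has a sample size satisfying (1).*

*Proof.* A tester accepts with probability more than $0.63$ under $D_{yes}^s$ and less than $0.37$ under $D_{no}^s$. These differ by more than $1/20$. ∎

### 2.2 Comparison of the Counts for a Single Parameter

Fix $i$ and $\rho>0$. Let $\Pi_v$ be the law of independent Poisson counts with means $\rho(u_0(S)+vh_i(S))$, for $S$ in the support of $h_i$. Let $\Pi_{yes}$ and $\Pi_{no}$ be its mixtures over $v\sim F_{yes}$ and $v\sim F_{no}$.

**Lemma 9.** *In the setting of Proposition 7,*
$$d_{TV}(\Pi_{yes},\Pi_{no})^2\le\sum_{j>m}\frac{(\rho I|J|^2)^j}{j!}.$$

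*Proof.* Let $L_v$ be the density of $\Pi_v$ with respect to $\Pi_{v_0}$. For Poisson mass functions with $r>0$, summing the exponential series gives
$$\sum_{j\ge0}\frac{\mathrm{Poi}_\alpha(j)\,\mathrm{Poi}_{\alpha'}(j)}{\mathrm{Poi}_r(j)}=\exp\frac{(\alpha-r)(\alpha'-r)}{r}.$$
Multiplying over $S$, we get $\mathbb E_{\Pi_{v_0}}[L_vL_{v'}]=\exp(\kappa(v-v_0)(v'-v_0))$, where $0\le\kappa\le\rho I$. Put $\nu=F_{yes}-F_{no}$. By Cauchy–Schwarz,
$$4\,d_{TV}(\Pi_{yes},\Pi_{no})^2\le\mathbb E_{\Pi_{v_0}}\Big(\int L_v\,d\nu\Big)^2=\sum_{j\ge0}\frac{\kappa^j}{j!}\Big(\int(v-v_0)^j\,d\nu\Big)^2.$$
The last integral vanishes for $j\le m$ and has absolute value at most $2|J|^j$ otherwise. ∎

### 2.3 Proof of Proposition 7

We may assume $s\ge1$. Set $\rho=200s/W$, and suppose that we observe an independent Poisson count with mean $\rho u_V(S)$ for every $S$. Let $\theta=(100M)^{-2/(m+1)}$, so that $M^{-2/m}/100\le\theta\le1$. For small enough $c_1$, (1) implies $\rho I|J|^2\le\theta m/(2e)$. Since $j!\ge(j/e)^j$, Lemma 9 gives
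$$d_{TV}(\Pi_{yes},\Pi_{no})^2\le\sum_{j>m}(\theta/2)^j\le\theta^{m+1}=(100M)^{-2}.$$
The counts belonging to different parameters are independent, and the remaining counts do not depend on $V$. So the two laws of the full count vector are within distance $1/100$.

Given $V$, the total count is Poisson with mean at least $200s$. By Chebyshev's inequality, it is at least $s$ with probability at least $0.99$. On that event, order the observed points randomly and keep the first $s$. They are independent samples from the normalization of $u_V$. Hence $d_{TV}(D_{yes}^s,D_{no}^s)\le3/100$. ∎

## 3 Log-Submodularity Testing

### 3.1 Construction

In this section and the next, let
$$d=n-1,\qquad k=\lfloor(d-1)/2\rfloor,\qquad M=\binom dk=\Theta(N/\sqrt n).$$
Then $\binom d{k-1}\le M$ and $\binom d{k+1}\le2M$. The letter $Z$ denotes a subset of $[d]$. Since $k<d/2$, Hall's theorem gives an injection $Z\mapsto Z'$ from $k$-sets to $(k+1)$-sets with $Z\subset Z'$.

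Take $F_{yes},F_{no}$ from the first part of Lemma 5 with $m=n$, and let $0<\lambda\le1$. There is one parameter $V_Z$ for each $k$-set $Z$. The nonzero weights of $u=u_V$ are as follows.

| Size of $Z$ | $u(Z)$ | $u(Z+n)$ |
|---|---|---|
| $k+1$ | $1$ | $1$ |
| $k$ | $1$ | $1+\lambda V_Z$ |

**Lemma 10.** *Every distribution drawn from $D_{yes}$ is a limit of strictly positive log-submodular distributions. In particular, it is log-submodular.*

*Proof.* Let $r(Z)$ equal $1+\lambda n^2$ if $|Z|<k$, equal $1+\lambda V_Z$ if $|Z|=k$, and equal $1$ if $|Z|>k$. Since $0\le V_Z\le n^2$, the function $r$ is nonincreasing under inclusion. For $\zeta>0$, put
$$u_\zeta(Z)=\zeta^{(|Z|-k)(|Z|-k-1)},\qquad u_\zeta(Z+n)=r(Z)u_\zeta(Z).$$
Then $u_\zeta\to u$ as $\zeta\to0$. For a strictly positive function, log-submodularity is equivalent to the local inequalities
$$u_\zeta(S+i)\,u_\zeta(S+j)\ge u_\zeta(S)\,u_\zeta(S+i+j)\qquad(i\ne j,\ \ i,j\notin S).$$
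If $n\in\{i,j\}$, this is the monotonicity of $r$. Otherwise the ratio of the left side to the right side is at least $\zeta^{-2}(1+\lambda n^2)^{-2}$, which exceeds $1$ for small $\zeta$. ∎

A tester's acceptance probability is continuous in the distribution. So Theorem 2 also holds if log-submodular distributions are required to have full support.

The next lemma turns violated inequalities into distance from the class.

**Lemma 11.** *Let $u\ge0$ have total weight $U$, and let $0<\tau\le1$. Let $B$ be a family of $k$-subsets of $[d]$. Suppose that for each $Z\in B$,*
$$u(Z)\,u(Z'+n)-u(Z+n)\,u(Z')\ge\tau,$$
*and that these four weights are at most $3$. Then $u/U$ is $\frac{\tau|B|}{8U}$-far from log-submodular.*

*Proof.* Let $q$ be a log-submodular distribution. For $Z\in B$, let $D$ be the $\ell_1$ distance between $u$ and $Uq$ on the four sets above. We claim that $D\ge\tau/4$. This is clear if $D>1$. Otherwise all eight weights lie in $[0,4]$, where the displayed expression is $4$-Lipschitz in $\ell_1$. The expression is nonpositive for $Uq$, which proves the claim. The quadruples for different $Z$ are disjoint, so $\|u-Uq\|_1\ge\tau|B|/4$. ∎

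### 3.2 Lower Bound for Log-Submodularity Testing

*Proof of Theorem 2.* Under $D_{no}$, let $B=\{Z:V_Z=-1\}$. By Chebyshev's inequality, $|B|\ge c_0M/2$ with probability at least $0.99$. The total weight is at most $6M+\sum_Z|V_Z|$. By Markov's inequality, this is at most $(6+100C_0)M$ with probability at least $0.99$. On both events, Lemma 11 with $\tau=\lambda$ shows that the distribution is $\epsilon_0\lambda$-far from log-submodular, for a constant $\epsilon_0>0$. Choose $\lambda=\epsilon/\epsilon_0$.

We apply Corollary 8 with $J=[-1,n^2]$, $W=M$, $v_0=n^2$ and $I=\lambda^2/(1+\lambda n^2)$. Since $M^{-2/n}\ge1/4$, a tester needs
$$\Omega\left(\frac{Mn(1+\lambda n^2)}{\lambda^2n^4}\right)=\Omega\left(M\left(\frac1{n^3\epsilon^2}+\frac1{n\epsilon}\right)\right)$$
samples.

For the upper bound, the empirical distribution of $O(N/\epsilon^2)$ samples is within $\epsilon/3$ of $p$ with probability at least $2/3$. We accept if it is within $\epsilon/2$ of the class. This tester works for every class. ∎

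## 4 Strongly Rayleigh and Negative Association Testing

### 4.1 A Family of Stable Polynomials

Let $z=(z_1,\dots,z_d)$, write $e_j=e_j(z)$, and put
$$\Delta(z)=e_k^2-e_{k-1}e_{k+1}.$$
For a real polynomial $f(z)=\sum_{|Z|=k}f_Zz^Z$, define
$$P_f(z,a,b)=e_{k+1}+(a+b)e_k+ab\,e_{k-1}+(a-b)f(z).$$
This is homogeneous of degree $k+1$. We use the following theorem of Gårding [Går59].

**Fact 12.** *Let $P$ be a homogeneous real polynomial, and let $v$ be a real vector with $P(v)\ne0$. Suppose that $t\mapsto P(x+tv)$ has only real roots for every real vector $x$. Then the same holds with $v$ replaced by any point in the connected component of $v$ in the real set $\{P\ne0\}$.*

**Lemma 13.** *If $f(z)^2\le\Delta(z)$ for all $z\in\mathbb R^d$, then $P_f$ is stable.*

*Proof.* Write $a=x+y$ and $b=x-y$, and let $H=e_k+xe_{k-1}$. Expanding both sides verifies the identity
$$e_{k-1}P_f=H^2-(\Delta-f^2)-(ye_{k-1}-f)^2.\tag{2}$$

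Fix a real point $(z,a,b)$ whose coordinates $z_i$ are distinct, and add $t$ to every coordinate. This replaces $x$ by $x+t$ and leaves $y$ unchanged. Now $e_{k-1},e_k,H,P_f$ are polynomials in $t$ of degrees $k-1,k,k,k+1$. All four have positive leading coefficients, because the term $2yf$ has degree at most $k$ in $t$.

The polynomial $e_j(t)$ is a positive multiple of the $(d-j)$th derivative of $\prod_i(z_i+t)$. By Rolle's theorem, $e_k$ has $k$ simple real roots, and the roots $r_1>\dots>r_{k-1}$ of $e_{k-1}$ are its critical points. Hence $H(r_i)=e_k(r_i)$ has sign $(-1)^i$. Together with the signs of $H$ at $\pm\infty$, this shows that $H$ has roots $t_1,\dots,t_k$ with
$$t_1>r_1>t_2>\dots>r_{k-1}>t_k.$$
In particular, $e_{k-1}(t_i)$ has sign $(-1)^{i-1}$.

By (2) and the hypothesis, $e_{k-1}(t_i)P_f(t_i)\le0$. So for every $\eta>0$, the polynomial $P_f-\eta e_{k-1}$ has sign $(-1)^i$ at $t_i$. It is positive at $+\infty$ and has sign $(-1)^{k+1}$ at $-\infty$, so it has $k+1$ real roots. Its leading coefficient depends neither on $\eta$ nor on the starting point. We can therefore take limits, first as $\eta\to0$ and then in $z$. We conclude that $P_f$ has only real roots on every real line in the all-ones direction.

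Evaluating the hypothesis at the indicator vector of $Z$ gives $f_Z^2\le1$. Thus $P_f$ has nonnegative coefficients and is positive on the open positive orthant. By Fact 12, $t\mapsto P_f(\xi+tv)$ has only real roots for every real vector $\xi$ and every positive vector $v$. Taking $t=\sqrt{-1}$ proves stability. ∎

To apply Lemma 13, we need a lower bound on $\Delta$ that holds for all signs of the variables. We include a proof of the sum-of-squares identity that provides it (compare [GW14]).

**Lemma 14.** *For all real $z$, we have $\Delta(z)\ge e_k(z^2)/(k+1)$.*

*Proof.* Let $z_{-R}$ be $z$ with the coordinates in $R$ removed. We claim that
$$(k+1)\Delta(z)=\sum_{j=0}^k\binom kj^{-1}\sum_{|R|=j}\big(z^R\,e_{k-j}(z_{-R})\big)^2.\tag{3}$$
Every monomial on either side has the form $(z^A)^2z^B$, where $A$ and $B$ are disjoint, $|A|=k-i$ and $|B|=2i$. Its coefficient in $\Delta$ is $\binom{2i}i-\binom{2i}{i-1}=\binom{2i}i/(i+1)$. On the right, only the sets $R\subseteq A$ contribute, and the coefficient is
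$$\binom{2i}i\sum_{j=0}^{k-i}\frac{\binom{k-i}j}{\binom kj}=\binom{2i}i\sum_{j=0}^{k-i}\frac{\binom{k-j}i}{\binom ki}=\binom{2i}i\frac{\binom{k+1}{i+1}}{\binom ki}=\binom{2i}i\frac{k+1}{i+1}.$$
This proves (3). The terms with $j=k$ sum to $e_k(z^2)$, and the others are nonnegative. ∎

**Lemma 15.** *Let the coefficients $f_Z$ be independent, with mean zero and $|f_Z|\le n^{-2}$. Then $P_f$ is stable with probability at least $0.99$.*

*Proof.* For $x_j=(x_{j,0},x_{j,1})\in\mathbb R^2$, consider the multilinear form
$$G(x_1,\dots,x_d)=n^2\sum_{|Z|=k}f_Z\prod_{j\in Z}x_{j,1}\prod_{j\notin Z}x_{j,0}.$$
Let $\|G\|$ be its maximum absolute value over tuples of unit vectors. For a fixed such tuple, the squares of the products above sum to at most $1$. Hoeffding's inequality then gives $\Pr(|G|>n/2)\le2e^{-n^2/8}$.

The unit circle has a $\frac1{2d}$-net with at most $7d$ points. Moving the $d$ arguments to net points, one at a time, changes $G$ by at most $\|G\|/2$ in total. So $\|G\|$ is at most twice the maximum of $|G|$ over tuples of net points. Hence $\|G\|\le n$ except with probability $2(7d)^de^{-n^2/8}\le0.01$.

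Assume that $\|G\|\le n$, and let $z$ be a real vector with no zero coordinate. For $r>0$, substituting $x_j=(1,\sqrt r\,z_j)$ gives
$$n^4r^kf(z)^2\le n^2\prod_{j=1}^d(1+rz_j^2)=n^2\sum_{j=0}^dr^je_j(z^2).$$
The positive sequence $e_j(z^2)$ is log-concave by Newton's inequalities. If we choose $r=e_{k-1}(z^2)/e_k(z^2)$, then the term $j=k$ is a largest one among the $n$ terms of the sum. Therefore
$$f(z)^2\le e_k(z^2)/n\le\Delta(z),$$
where the last step is Lemma 14. By continuity this holds for all real $z$, and Lemma 13 applies. ∎

### 4.2 Construction

Let $m$ and $\epsilon$ be as in Theorem 3, and put
$$\beta=n^{-4m},\qquad\lambda=\epsilon/\beta\le n^{-2}.$$
Take the laws from the second part of Lemma 5 with $x=2n^3$, and scale them by $n^{-2}$. Then $F_{yes}$ is supported on $[-n^{-2},n^{-2}]$ and $F_{no}$ on $J=[-2n,2n]$. Under $F_{no}$, each of $2n$ and $-2n$ has probability at least $\frac12(4en^3)^{-m}\ge\beta$.

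There is again one parameter $V_Z$ for each $k$-set $Z$. The nonzero weights are now the following.

| Size of $Z$ | $u(Z)$ | $u(Z+n)$ |
|---|---|---|
| $k+1$ | $1$ | $1$ |
| $k$ | $2-\lambda(1+V_Z)$ | $2+\lambda(1+V_Z)$ |
| $k-1$ | $1-\lambda$ | $1+\lambda$ |

Since $\lambda(1+2n)\le1$, all weights lie in $[0,3]$. The total weight does not depend on $V$, and equals
$$W=2\binom d{k+1}+4M+2\binom d{k-1}\in[4M,10M].$$

**Lemma 16.** *A distribution drawn from $D_{yes}$ is strongly Rayleigh with probability at least $0.99$.*

*Proof.* Let $f=\sum_ZV_Zz^Z$, and let $w$ be the variable of item $n$. The generating polynomial of $u$ is
$$(1+w)(e_{k+1}+2e_k+e_{k-1})+\lambda(w-1)(e_k+e_{k-1}+f)=(1+w)\,P_f\Big(z,\ 1+\lambda\frac{w-1}{w+1},\ 1\Big).$$
By Lemma 15, $P_f$ is stable with probability at least $0.99$. In that case $P_f(z,a,1)$, which is not identically zero, is stable by Hurwitz's theorem. If $\operatorname{Im}w>0$, then $1+w\ne0$ and
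$$\operatorname{Im}\frac{w-1}{w+1}=\frac{2\operatorname{Im}w}{|w+1|^2}>0.$$
So the generating polynomial is stable. ∎

**Lemma 17.** *With probability at least $0.95$, a distribution drawn from $D_{no}$ is $\epsilon$-far both from log-submodular and from negatively associated.*

*Proof.* Let $B_\pm=\{Z:V_Z=\pm2n\}$. The bound on $m$ gives $\beta\ge2^{-0.4n}$, and so $\beta M\ge2^{n/2}$. Also, $\sum_ZV_Z$ has mean zero and variance at most $4n^2M$. By Chebyshev's inequality, with probability at least $0.95$ we have
$$|B_+|\ge\beta M/2,\qquad|B_-|\ge\beta M/2,\qquad\sum_ZV_Z\le M.$$
Assume these three bounds, and let $p=u/W$.

For $Z\in B_-$,
$$u(Z)u(Z'+n)-u(Z+n)u(Z')=2\lambda(2n-1)\ge2n\lambda.$$
By Lemma 11 with $\tau=2n\lambda$, the distance of $p$ from log-submodular is at least $n\lambda\beta/80=n\epsilon/80\ge\epsilon$.

For negative association, let $\phi(S)=1$ if $n\in S$ and $\phi(S)=-1$ otherwise. Let $\psi(S)$ be the indicator that $S$ contains a member of $B_+$. These functions are increasing and depend on disjoint sets of items. We have
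$$\mathbb E_p\phi=\frac{2\lambda}W\Big(M+\sum_ZV_Z+\binom d{k-1}\Big)\le\lambda.$$
If $p(S)>0$ and $\psi(S)=1$, then $S\cap[d]$ is either a member of $B_+$ or one of at most $d|B_+|$ sets of size $k+1$. Sets of the second kind contribute zero in total to $\mathbb E_p[\phi\psi]$. Hence
$$\mathbb E_p[\phi\psi]=\frac{2\lambda(1+2n)|B_+|}W,\qquad0\le\mathbb E_p\psi\le\frac{(4+2d)|B_+|}W.$$
It follows that
$$\mathrm{Cov}_p(\phi,\psi)\ge\frac{2n\lambda|B_+|}W\ge\frac{n\epsilon}{10}.$$
Since $|\phi|,|\psi|\le1$, replacing $p$ by a distribution $q$ changes this covariance by at most $3\|p-q\|_1=6\,d_{TV}(p,q)$. If $q$ is negatively associated, its covariance is nonpositive, and so $d_{TV}(p,q)\ge n\epsilon/60\ge\epsilon$. ∎

### 4.3 Lower Bound for Strongly Rayleigh and Negative Association Testing

*Proof of Theorem 3.* By Lemmas 16 and 17, the two ensembles satisfy the hypotheses of Corollary 8 for the class $\mathcal P$. The function $h_Z$ equals $-\lambda$ at $Z$ and $\lambda$ at $Z+n$. At $v_0=-1$ both sets have weight $2$, so we may take $I=\lambda^2$. We also have $|J|=4n$ and $W\ge4M$. A tester therefore needs
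$$\Omega\left(\frac{M^{1-2/m}}{n^2\lambda^2}\right)=\Omega\left(\frac{N^{1-2/m}}{n^{8m+3}\,\epsilon^2}\right)$$
samples, where we used $M=\Omega(N/\sqrt n)$, $M\le N$ and $\lambda=n^{4m}\epsilon$. ∎

## 5 Strong Log-Concavity Testing

### 5.1 Construction

In this section, let $k=\lfloor n/2\rfloor$, $r=n-k$ and $\mu=2r/(r-1)\in[2,3]$. Given weights $u$ and a set $R$ of size $k-2$, let $A_R(u)$ be the symmetric matrix indexed by $[n]\setminus R$ with zero diagonal and off-diagonal entries $u(R+i+j)$.

If $q$ is strongly log-concave, then $A_R(q)$ has at most one positive eigenvalue. To see this, let $g$ be the derivative of $g_q$ in the variables of $R$, so that $A_R(q)$ is the Hessian of $g$ at the origin. If $g\not\equiv0$, then $\nabla^2g\preceq\nabla g\nabla g^{\top}/g$ on the open positive orthant. The second largest eigenvalue of $\nabla^2 g$ is therefore nonpositive there, and by continuity also at the origin.

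We also use the following converse, a special case of the characterization in [ALOV18, BH20].

**Fact 18.** *Let $p$ be positive on all $k$-sets and zero elsewhere. If $A_R(p)$ has at most one positive eigenvalue for every $(k-2)$-set $R$, then $p$ is strongly log-concave.*

We perturb a well-separated family of sets, built as in [GS80]. Choose a prime between $n$ and $2n$. Group the $k$-sets containing $\{1,2\}$ by the residues of $\sum_{i\in S}i$ and $\sum_{i\in S}i^2$ modulo this prime, and let $\mathcal C$ be a largest group. Then
$$M:=|\mathcal C|\ge\frac1{4n^2}\binom{n-2}{k-2}=\Omega\Big(\frac1{n^2}\binom nk\Big).$$
Modulo an odd prime, a set of at most two residues is determined by its size, its sum and its sum of squares. Applying this to $S\setminus T$ and $T\setminus S$ shows that
$$|S\setminus T|\ge3\quad\text{for distinct }S,T\in\mathcal C.\tag{4}$$

Take $F_{yes},F_{no}$ from the first part of Lemma 5 with $m=n$, and let $0<\lambda\le n^{-2}$. Set $u(S)=\mu-\lambda V_S$ for $S\in\mathcal C$. Give every other $k$-set weight $1$, and all remaining sets weight $0$. Every $k$-set then has weight in $[1,4]$.

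**Lemma 19.** *Every distribution drawn from $D_{yes}$ is strongly log-concave.*

*Proof.* By (4), a $(k-2)$-set $R$ lies in at most one member of $\mathcal C$. So $A_R(u)$ is an $(r+2)\times(r+2)$ matrix whose off-diagonal entries are $1$, except for one symmetric pair with some value $\alpha\in[1,\mu]$. Its eigenvalues are $-\alpha$, the value $-1$ with multiplicity $r-1$, and the two eigenvalues of
$$\begin{pmatrix}\alpha&r\\2&r-1\end{pmatrix}.$$
This matrix has determinant $\alpha(r-1)-2r\le0$, so at most one of its eigenvalues is positive. Fact 18 now applies. ∎

**Lemma 20.** *There is a constant $c>0$ such that, with probability at least $0.99$, a distribution drawn from $D_{no}$ is $(c\lambda/n^2)$-far from strongly log-concave.*

*Proof.* Let $U\le4\binom nk$ be the total weight of $u$, and let $q$ be strongly log-concave. Fix $S\in\mathcal C$ with $V_S=-1$, and let $R=S\setminus\{1,2\}$. Call the family of $k$-sets containing $R$ the *block* of $S$. By (4), distinct members of $\mathcal C$ have disjoint blocks.

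For $j=0,1,2$, let $\alpha_j$ be the average of $Uq$ over the sets in the block that contain exactly $j$ elements of $\{1,2\}$. Restrict the quadratic form $A_R(Uq)$ to the span of the indicator vectors of $\{1,2\}$ and $[n]\setminus S$. In this basis its matrix is
$$\begin{pmatrix}2\alpha_2&2r\alpha_1\\2r\alpha_1&r(r-1)\alpha_0\end{pmatrix}.$$
It has nonnegative diagonal and is not positive definite, so its determinant is nonpositive. That is, $\alpha_0\alpha_2\le\mu\alpha_1^2$.

The corresponding averages of $u$ are $1$, $1$ and $\mu+\lambda$. Let $D$ be the $\ell_1$ distance between $u$ and $Uq$ on the block. If $D\le\lambda/20$, then
$$\mu+\lambda-5D\le(1-D)(\mu+\lambda-D)\le\alpha_0\alpha_2\le\mu(1+D)^2\le\mu+9D.$$
This gives $\lambda\le14D$, a contradiction. Hence $D>\lambda/20$.

With probability at least $0.99$, at least $c_0M/2$ members of $\mathcal C$ have $V_S=-1$. Summing over their blocks gives $d_{TV}(u/U,q)\ge c_0M\lambda/(80U)=\Omega(\lambda/n^2)$. ∎

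### 5.2 Lower Bound for Strong Log-Concavity Testing

*Proof of Theorem 4.* Let $c$ be as in Lemma 20, and choose $\lambda=\epsilon n^2/c\le n^{-2}$. Apply Corollary 8 with $J=[-1,n^2]$, $W=\binom nk$, $v_0=0$ and $I=\lambda^2$. Since $M^{-2/n}\ge1/4$, a tester needs
$$\Omega\left(\binom nk\frac{n}{\lambda^2n^4}\right)=\Omega\left(\frac N{n^{15/2}\epsilon^2}\right)$$
samples. ∎

## 6 Conclusion

The square-root saving available for DPPs does not extend to the larger classes used to model diversity. Testing log-submodularity takes $N/\epsilon^2$ samples up to polylogarithmic factors, as does testing strong log-concavity for $\epsilon\le cn^{-4}$. Testing the strongly Rayleigh property or negative association takes $N^{1-o(1)}/\epsilon^2$ samples once $\epsilon=n^{-\omega(1)}$.

The restriction on $\epsilon$ in Theorem 3 comes from the polynomial gap between the perturbations that we can prove preserve stability and those that force a positive correlation. It remains open whether the strongly Rayleigh property can be tested with about $\sqrt N$ samples when $\epsilon$ is a constant.
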